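\documentclass[preprint,sort&compress]{elsarticle}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}
\title{Geometric-Mean Law for Social Learning on Networks\\ in Restless Multiarmed Bandit Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much does a population gain from social learning when each member decides selfishly how often to copy? We study this question in a restless multiarmed bandit game, where searching succeeds at rate $q_I$ and copying at a rate of at most $q_O$. The game was previously solved on the complete graph. We show that, under any monotone copying rule, no agent who searches in a Nash equilibrium learns faster than $\sqrt{q_Iq_O}$. Suppose further that agents copy their best neighbor and that the environment changes slowly. Then on every connected network with between $\sqrt{q_O/q_I}$ and $\exp\sqrt{q_O/q_I}$ agents, in every Nash equilibrium, every agent learns at the rate $\sqrt{q_Iq_O}$ up to absolute constant factors. Both ends of this range are sharp in order. The same law holds for the symmetric equilibria of the frequency-dependent model on every vertex-transitive network. Finally, time-dependent strategies do not raise the limit for symmetric equilibria on the complete graph, but on sparse expanders they make these equilibria socially optimal up to a constant factor.
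\end{abstract}
\end{frontmatter}

\section{Introduction}

A population can follow a changing environment in two ways. Its members can find out for themselves what works (individual learning), or copy someone who already knows (social learning). Copying is easier, but it produces no new information, so each member prefers that the others search. Rogers \cite{Rogers} showed that this conflict can cancel the entire benefit of copying. His paradox disappears when one individual may combine both kinds of learning \cite{Boyd,Enquist}, and spatial versions have been simulated \cite{RFL}. Social learning can therefore help. It remains to ask how much it helps, and how the amount depends on who observes whom. The role of the network has been examined mainly by simulation and experiment \cite{Lazer,Derex,Barkoczi}.

The restless multiarmed bandit (rMAB) \cite{Rendell} is a convenient setting for these questions. Nakayama, Hisakado and Mori \cite{NHM} found the Nash equilibrium and the Pareto optimum of an rMAB game with one good arm, in which every agent observes every other. With Nakamura, they proved that best response dynamics converge to this equilibrium \cite{NNHM}. Both works rest on a closed formula for the fitness. No such formula is available on a general network. The authors of \cite{NNHM} also point out that it is lost when copying succeeds in proportion to the fraction of informed agents, and they call for a time-dependent theory.

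In this study, we determine the order of the equilibrium learning rate without solving the game. Let $q_I<q_O$ be the success rates of searching and copying, and let $N$ be the number of agents. Rogers' paradox corresponds to the learning rate $q_I$, while a large, well-connected, cooperative group attains a rate of order $q_O$. Our main result is that, in a slowly changing environment, the equilibrium rate of every agent is
\[
\lambda_n\asymp\min\{Nq_I,\sqrt{q_Iq_O}\}
\]
on every connected network with $\log N\le\sqrt{q_O/q_I}$. The implied constants are absolute, and the equilibrium need not be symmetric or unique. A path, a star and a complete graph thus perform equally well, up to a constant factor. We also identify two ways of exceeding this rate: exponentially large populations, and time-dependent strategies on sparse networks.

For the complete graph, the square root can be extracted from the formula of \cite{NHM}. In other models, Bramoull\'e and Kranton \cite{BK} studied free riding on networks with static payoffs, and Board and Meyer-ter-Vehn \cite{BM} found that the welfare from strategic experimentation peaks at an intermediate network density. Huang, Strack and Tamuz \cite{HST} obtained a network-independent bound on Bayesian learning about a fixed state. The closest work in method is that of Aldous \cite{AldousGame}, who outlined how first passage percolation determines the symmetric equilibria of a gossip game on complete graphs and tori, and proposed non-transitive networks as a problem. Percolation is also used for non-strategic gossip in \cite{MM}.

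Section \ref{sec:model} defines the model. Section \ref{sec:nash} proves a bound that holds for every monotone copying rule, and section \ref{sec:net} proves the main result. Sections \ref{sec:freq} and \ref{sec:time} treat frequency-dependent copying and time-dependent strategies. Section \ref{sec:end} lists open issues, and the Appendix contains two percolation estimates.

\section{Model}
\label{sec:model}

The agents $n=1,\dots,N$, $N\ge2$, are the vertices of a connected simple graph of maximum degree $\Delta$. We write $j\sim n$ for neighbors. Let $\sigma_n=1$ if agent $n$ knows the good arm and $\sigma_n=0$ otherwise.

In each turn one agent $n$ is drawn uniformly. If $\sigma_n=1$, it receives payoff $1$. Otherwise it searches with probability $1-r_n$ and copies with probability $r_n$. Searching succeeds with probability $q_I$ and copying with probability $q_Og_n(\vec\sigma)$, where $0<q_I<q_O$. At the end of the turn the good arm is replaced with probability $q_C/N\in(0,1)$, which resets $\vec\sigma$ to $\vec0$. The strategy of agent $n$ is $r_n\in[0,1]$. We call the agent a \emph{searcher} if $r_n<1$.

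A \emph{copying rule} is a family of nondecreasing functions $g_n$ of the other agents' states, with values in $[0,1]$ and $g_n(\vec0)=0$. The two main examples are
\[
g_n=\max_{j\sim n}\sigma_j\quad\text{(best-neighbor rule)},\qquad
g_n=\frac1{\deg n}\sum_{j\sim n}\sigma_j\quad\text{(random-neighbor rule)}.
\]
On the complete graph, the first is the model of \cite{NHM,NNHM}. The second is the unsolved variant proposed in \cite{NNHM}, up to a factor $N/(N-1)$ in $q_O$.

\paragraph{Mathematical Formulation}
Put
\[
x_n=q_I(1-r_n),\qquad b_n=q_Or_n,\qquad y_n=x_n+b_n,\qquad a=\frac{q_C}{1-q_C/N}.
\]
Consider the continuous-time chain, started at $\vec0$, in which $\sigma_n$ jumps from $0$ to $1$ at rate $x_n+b_ng_n(\vec\sigma)$ and never jumps back. Let $\mathcal G$ be its forward generator, and let $T_n$ be the time at which $n$ learns. The steady state $\pi$ of the game satisfies
\[
\pi=(1-q_C/N)(1+\mathcal G/N)\pi+(q_C/N)\delta_{\vec0},\quad\text{that is,}\quad(a-\mathcal G)\pi=a\delta_{\vec0}.
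\]
Hence $\pi$ is the law of the chain at an independent exponential time of rate $a$. The fitness of agent $n$, its probability of knowing the good arm in the steady state, is therefore $w_n=E[e^{-aT_n}]$. From now on we work with this chain. Only the ratios of $q_I,q_O,a$ matter, so we may put $q_O=1$ when convenient.

\paragraph{Learning Rate}
We define the learning rate $\lambda_n$ by
\[
w_n=\frac{\lambda_n}{a+\lambda_n}.
\]
An agent loses its knowledge at the average rate $aw_n$, so $1/\lambda_n$ is the mean length of its spells of ignorance. A purely individual learner has $\lambda_n=q_I$. Nobody learns before the first successful search, so $\lambda_n\le Nq_I$.

Let $\lambda^*$ be the positive root of
\begin{equation}\label{eq:star}
\lambda^*(a+\lambda^*)=q_I(a+q_O),\qquad\text{and let}\qquad
\ell=\frac{\lambda^*}{q_I}=\frac{a+q_O}{a+\lambda^*}.
\end{equation}
Substitution shows that $q_I\le\lambda^*\le\sqrt{q_Iq_O}$. We call the environment \emph{slow} if $a\le\lambda^*$. In that case
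\begin{equation}\label{eq:slow}
\sqrt{q_Iq_O/2}\le\lambda^*\le\sqrt{q_Iq_O},\qquad
\frac{q_O}{2\ell}\le\lambda^*\le\frac{q_O}{\ell},
\end{equation}
and $\ell$ is of order $\sqrt{q_O/q_I}$.

\section{Nash Equilibrium under General Copying Rules}
\label{sec:nash}

\paragraph{Fitness Function}
Let $S_n(t)=P(T_n>t)$, and write $g_n(t)$ for $g_n(\vec\sigma(t))$. Agent $n$ seeks to minimize
\[
L_n=\int_0^\infty e^{-at}S_n(t)\,dt=\frac{1-w_n}{a}=\frac1{a+\lambda_n}.
\]
We also need
\[
M_n=\int_0^\infty te^{-at}S_n(t)\,dt,\quad
U_n=E\int_0^{T_n}e^{-at}g_n(t)\,dt,\quad
K_n=E\int_0^{T_n}e^{-at}\int_0^tg_n(u)\,du\,dt.
\]

\begin{lemma}\label{lem:basic}
The following hold for every copying rule and every strategy profile.
\begin{enumerate}
\item[(i)] $L_n$ is convex in $r_n$, and $\partial L_n/\partial r_n=q_IM_n-q_OK_n$.
\item[(ii)] $w_n=\lambda_nL_n=x_nL_n+b_nU_n$. In particular, $\lambda_n\le y_n$.
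\item[(iii)] $S_n(t+u)\le S_n(t)S_n(u)$, and $L_n^2/2\le M_n\le L_n^2$.
\item[(iv)] $K_n\ge U_n/(a+y_n)$. Under the best-neighbor rule, equality holds and $U_n\le1/(a+y_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Until $T_n$, the other agents evolve as in the chain in which $n$ never learns. Let $G(t)=\int_0^tg_n$ in that chain. Its law does not depend on $r_n$, and $S_n(t)=E[e^{-x_nt-b_nG(t)}]$. This is convex in $r_n$, and differentiation gives the formula.

(ii) Integrate $-S_n'(t)=E[x_n+b_ng_n(t);\,T_n>t]$ against $e^{-at}$, and note that $U_n\le L_n$.

(iii) The rule is monotone, so $n$ learns from any initial state stochastically no later than from $\vec0$. The Markov property gives the first inequality, which is the ``new better than used'' property \cite{BP,AldousConc}. Hence $M_n=\iint e^{-a(t+u)}S_n(t+u)\,dt\,du\le L_n^2$. Among functions $f$ with values in $[0,1]$ and integral $L_n$, the integral $\int tf(t)\,dt$ is smallest for the indicator of $[0,L_n]$. This gives $M_n\ge L_n^2/2$.

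(iv) We have $K_n=E\int_0^{T_n}g_n(u)\int_u^{T_n}e^{-at}\,dt\,du$. Agent $n$ learns at rate at most $y_n$, so the inner integral has conditional mean at least $e^{-au}/(a+y_n)$. Under the best-neighbor rule, the rate is exactly $y_n$ from the moment that $g_n$ becomes nonzero. This proves both remaining claims.
\end{proof}

\paragraph{Nash Equilibrium}
We use the fixed point theorem of \cite{Glicksberg}: a correspondence from a nonempty compact convex subset of a locally convex space to itself, with closed graph and nonempty convex values, has a fixed point. Since $L_n$ is continuous in $\vec r$ and convex in $r_n$, a Nash equilibrium exists. For either of our two rules on a vertex-transitive graph, the same theorem applied to the best response to a common strategy gives a symmetric equilibrium.

By Lemma \ref{lem:basic}, a best response satisfies
\begin{align}
q_OU_n&\le q_I(a+y_n)L_n^2&&\text{if }r_n<1,\label{eq:S}\\
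q_IL_n^2&\le2q_OK_n&&\text{if }r_n>0.\label{eq:C}
\end{align}
It also satisfies $\lambda_n\ge q_I$, because the strategy $r_n=0$ is available. In particular, every equilibrium contains a searcher.

\begin{theorem}\label{thm:search}
Under any copying rule, a searcher who plays a best response has
\[
q_I\le\lambda_n\le\lambda^*\le\sqrt{q_Iq_O}.
\]
\end{theorem}

\begin{proof}
Multiply \eqref{eq:S} by $r_n$ and use Lemma \ref{lem:basic}(ii). This gives
\begin{equation}\label{eq:r}
(\lambda_n-x_n)(a+\lambda_n)\le q_Ir_n(a+y_n).
\end{equation}
Since $\lambda_n\le y_n\le q_O$, we obtain
$\lambda_n(a+\lambda_n)\le q_I\{(1-r_n)(a+\lambda_n)+r_n(a+y_n)\}\le q_I(a+q_O)$.
\end{proof}

The theorem covers directed networks and conformist rules as well. It bounds the fitness of the whole population in every symmetric equilibrium.

\paragraph{Comparison of Fitness}
The bound cannot be improved by a constant factor. Take the complete graph with the best-neighbor rule, and let $N\to\infty$ and then $a\to0$ in the solution of \cite{NHM}. The total search rate tends to $\kappa=2q_Iq_O/(\sqrt{4q_Iq_O-3q_I^2}-q_I)$, and $1/\lambda_n$ tends to $1/\kappa+1/q_O$. Thus $\lambda_n/\lambda^*\to1$ as $q_I/q_O\to0$.

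Cooperation does much better on this graph. If $N\ge q_O/q_I$, $a\le q_O$ and all $r_n=1/2$, then $T_n$ is stochastically at most the sum of two independent exponential times of rate $q_O/2$. Hence $\lambda_n\ge q_O/8$.

\section{Geometric-Mean Law on Arbitrary Networks}
\label{sec:net}

Theorem \ref{thm:search} leaves two possibilities open. Free riding could make a population much slower than $\lambda^*$. Conversely, an agent who never searches could be much faster, by collecting the discoveries of many searchers. The next theorem deals with both.

\begin{theorem}\label{thm:main}
Consider the best-neighbor rule on any connected graph. In every Nash equilibrium, every agent satisfies
\begin{equation}\label{eq:lower}
\lambda_n\ge c\min\{Nq_I,\lambda^*\},\qquad c=1/6400.
\end{equation}
If the environment is slow, every agent also satisfies
\begin{equation}\label{eq:upper}
\lambda_n\le22\,\lambda^*\min\{\Delta,\,N^{4/\ell}\}.
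\end{equation}
\end{theorem}

Together with \eqref{eq:slow} and $\lambda_n\le Nq_I$, this gives the law stated in the introduction. For graphs of bounded degree, no restriction on $N$ is needed. We have not tried to optimize the constants.

\subsection{Lower Bound}
\label{sec:lower}

Let $o$ be a slowest agent, and write $\lambda=\lambda_o=kq_I$, so that $k\ge1$. Suppose that $k<c\min\{N,\ell\}$. Then $\lambda<\lambda^*$ and $\ell>6400$, and \eqref{eq:star} gives
\begin{equation}\label{eq:qO}
q_O\ge a,\qquad q_O\ge\ell(a+\lambda)/2.
\end{equation}

\paragraph{Agents Who Mostly Copy}
Let $r_n\ge1/2$. Multiply \eqref{eq:C} by $r_n$ and use Lemma \ref{lem:basic}(ii) and (iv). We find
$\lambda_n(a+\lambda_n)\ge q_Ir_n(a+y_n)/2\ge q_I(a+q_O)/8$. Therefore
\begin{equation}\label{eq:fast}
r_n\ge1/2\quad\Longrightarrow\quad\lambda_n\ge\lambda^*/8.
\end{equation}

\paragraph{Speed of Transmission}
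We next show that every agent satisfies
\begin{equation}\label{eq:U}
(a+y_n)U_n\ge w_n/8.
\end{equation}
For a neighbor $j$, let $p(t)=P(T_j\le t<T_n)$ and $U_{nj}=\int_0^\infty e^{-at}p(t)\,dt\le U_n$. There are three cases.

First, let $\lambda_n\ge2q_I$. Then $b_nU_n=(\lambda_n-x_n)L_n\ge w_n/2$.

Second, let $\lambda_n<2q_I$ and $r_j<1/2$. Integrating $p'\ge x_j(S_n-p)-y_np$ against $e^{-at}$ gives $(a+y_n+x_j)U_{nj}\ge x_jL_n$. Since $q_I/2\le x_j\le y_n$, we get $(a+y_n)U_{nj}\ge q_IL_n/4\ge w_n/8$.

Third, let $\lambda_n<2q_I$ and $r_j\ge1/2$. Then $\lambda_j\ge2\lambda_n$ by \eqref{eq:fast}, so $U_{nj}\ge L_n-L_j\ge w_n/(a+2\lambda_n)$. Since $y_n\ge\lambda_n$, this proves \eqref{eq:U}.

For a searcher, \eqref{eq:S}, \eqref{eq:U} and \eqref{eq:qO} yield
\[
(a+y_n)^2\ge\frac{q_O\lambda_n(a+\lambda_n)}{8q_I}\ge\frac{k\ell(a+\lambda)^2}{16}.
\]
As $k\ell\ge64$, it follows that
\begin{equation}\label{eq:y}
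y_n\ge\sqrt{k\ell}\,(a+\lambda)/8.
\end{equation}
If $r_n=1$, then $y_n=q_O$, and \eqref{eq:y} follows from \eqref{eq:qO}.

\paragraph{Neighborhood of the Slowest Agent}
Choose a connected set $A\ni o$ of $m=\lceil4k\rceil\le5k$ agents, and let $T_A=\min_{n\in A}T_n$. Either $A$ contains an agent with $r_n\ge1/2$, whose rate is at least $2\lambda$ by \eqref{eq:fast}, or the total search rate in $A$ is at least $mq_I/2\ge2\lambda$. In both cases $E[e^{-aT_A}]\ge2\lambda/(a+2\lambda)$.

After $T_A$, the information reaches $o$ along a path of fewer than $m$ steps. Each step has rate at least $y=\min_ny_n$. The strong Markov property gives
\[
\frac{\lambda}{a+\lambda}\ge\frac{2\lambda}{a+2\lambda}\,e^{-am/y}.
\]
Using $\log z\ge1-1/z$, we deduce that
\begin{equation}\label{eq:log}
\frac{am}{y}\ge\log\frac{2(a+\lambda)}{a+2\lambda}\ge\frac{a}{2(a+\lambda)}.
\end{equation}
Thus $y\le10k(a+\lambda)$. With \eqref{eq:y}, this gives $k\ge\ell/6400$, a contradiction. This proves \eqref{eq:lower}.

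\subsection{Upper Bound}
\label{sec:upper}

The idea is that a fast route from a searcher to a free rider can also be used in the opposite direction. We put $q_O=1$. If $q_I>1/4$, then $\lambda_n\le1\le4\lambda^*$, so we assume $q_I\le1/4$. Let $\tau=1/(4\lambda^*)$.

\paragraph{Neighbors of Searchers}
Let $i$ be a searcher and $j\sim i$. Multiplying \eqref{eq:S} by $U_i\le1/(a+y_i)$ gives $U_i\le L_i/2$. If $i$ is uninformed, then either $j$ is uninformed or $g_i=1$. Hence $L_j\ge L_i-U_i\ge L_i/2$. By Theorem \ref{thm:search} and $a\le\lambda^*$, this is at least $\tau$. Therefore
\begin{equation}\label{eq:nbr}
w_j=1-aL_j\le e^{-a\tau}.
\end{equation}

\paragraph{Reversal of Paths}
Take independent exponential variables $\xi_v$ and $\eta_v$ with rates $x_v$ and $b_v$, where rate zero means the value $\infty$. The chain is realized by
\begin{equation}\label{eq:rep}
T_v=\min\Bigl\{\xi_v,\ \eta_v+\min_{j\sim v}T_j\Bigr\}.
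\end{equation}
Each $T_v$ is a minimum over paths of sums of these variables, so it is nondecreasing in all of them.

By Theorem \ref{thm:search}, we need only consider an agent with $r_n=1$. Let $W$ be its connected component among the agents with $r_v=1$. Let $\partial W$ be the nonempty set of members of $W$ who are adjacent to a searcher. For $j\in W$, let $D_j$ be the minimum of $\sum\eta_v$ over paths in $W$ from $n$ to $j$, with both ends included. Tracing the information backwards from $n$, and forwards from $n$, gives
\[
T_n\ge\min_{j\in\partial W}D_j,\qquad T_j\le T_n+D_j.
\]
Harris's inequality \cite{Harris} states that two bounded nonincreasing functions of independent variables are nonnegatively correlated. Hence $w_j\ge w_nE[e^{-aD_j}]$.

Write $w_n=e^{-ah}$. Then $h\le1/\lambda_n$, so it suffices to bound $h$ from below. We may assume $h<\tau$. By \eqref{eq:nbr},
\begin{equation}\label{eq:D}
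E[e^{-aD_j}]\le e^{-a(\tau-h)},\qquad j\in\partial W.
\end{equation}

\paragraph{Unusually Fast Passages}
The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:tail}
For $\beta\ge a$ and $\gamma=\log(1+\beta)/\log(1+a)$, we have $E[e^{-\beta D_j}]\le E[e^{-aD_j}]^{\gamma}$.
\end{lemma}

Since $a\gamma\ge\log(1+\beta)$, Jensen's inequality, the lemma and \eqref{eq:D} give
\[
e^{-\beta h}\le E[e^{-\beta T_n}]\le\sum_{j\in\partial W}E[e^{-\beta D_j}]\le N(1+\beta)^{-(\tau-h)}.
\]
Choose $1+\beta=eN^{1/\tau}$, which is allowed because $a\le1$. Taking logarithms, we find $\tau\le\{\beta+\log(1+\beta)\}h\le2\beta h$. By \eqref{eq:slow}, $1/\tau\le4/\ell$. Hence $\lambda_n\le1/h\le8e\lambda^*N^{4/\ell}$.

For the bound in terms of $\Delta$, let $m$ be the least number of vertices on a path in $W$ from $n$ to $\partial W$. At the end $j$ of such a path, $E[e^{-aD_j}]\ge(1+a)^{-m}$, so \eqref{eq:D} gives $m\ge\tau-h$. Every self-avoiding path from $n$ to $\partial W$ begins with one of at most $\Delta^m$ paths of $m$ vertices. Hence $e^{-\beta h}\le\Delta^m(1+\beta)^{-m}$. The choice $1+\beta=e\Delta$ gives $\beta h\ge\tau-h$, and so $\lambda_n\le4e\Delta\lambda^*$. This completes the proof of Theorem \ref{thm:main}.

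\subsection{Exponentially Large Populations}

A power of $N^{1/\ell}$ in \eqref{eq:upper} is unavoidable.

\begin{proposition}\label{prop:tree}
There is an absolute constant $C$ with the following property. If the environment is slow and $2\le z\le\ell$, there is a tree with $N\le z^{C\ell}$ on which, in every Nash equilibrium under the best-neighbor rule, at least $99\%$ of the agents have $\lambda_n\ge z\lambda^*/C$.
\end{proposition}

\begin{proof}
Put $q_O=1$. We may assume $c\ell\ge2$, since otherwise the bound $\lambda_n\ge q_I$ suffices. Let
\[
m=\lceil2/(c\lambda^*)\rceil,\qquad p=(c^2/4z)^{m+1},\qquad J=\lceil1/p\rceil.
\]
By \eqref{eq:slow}, $\ell\le m\le5\ell/c$. Attach to a hub $J$ paths of $m$ vertices, which we call legs, and $100Jm$ further leaves. Then $\ell\le N\le z^{C\ell}$. In equilibrium, \eqref{eq:lower} gives $\lambda_n\ge c\lambda^*\ge2q_I$, and then \eqref{eq:r} gives $r_n\ge c^2/2$ for all $n$.

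Let $X$ be the total search rate in a leg, and let $v$ be its tip. In \eqref{eq:rep}, $T_v$ is at least the smaller of $\min\xi$ and $\sum\eta$, both taken over the leg. Hence
\[
L_v\ge\frac{1-(1+a+X)^{-m}}{a+X}\ge\frac1{a+X+1/m}.
\]
Thus $X+1/m\ge\lambda_v\ge2/m$, so every leg has $X\ge1/m$.

Consequently, each leg has probability at least $p$ that $\min\xi\le m/z$ and all of its $\eta$ are at most $1/z$. The legs are independent. With probability at least $1-1/e$, some neighbor of the hub therefore learns by time $2m/z$. A leaf $n$ at the hub needs two more steps, each of mean at most $2/c^2$. Since $m\ge z$, the median of $T_n$ is $O(m/z)$. By Lemma \ref{lem:basic}(iii), $E[T_n]=O(m/z)=O(1/(z\lambda^*))$. Finally, $1/\lambda_n=L_n/w_n\le E[T_n]e^{aE[T_n]}$, and $aE[T_n]=O(1)$.
\end{proof}

\section{Frequency-Dependent Copying}
\label{sec:freq}

Under the random-neighbor rule, one informed neighbor is of little use to an agent of high degree. Nevertheless, the law persists, with constants that do not depend on the degree.

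\begin{theorem}\label{thm:freq}
There is an absolute constant $c'>0$ such that, for the random-neighbor rule on any connected vertex-transitive graph, every symmetric Nash equilibrium satisfies
\[
c'\min\{Nq_I,\lambda^*\}\le\lambda_n\le\min\{Nq_I,\lambda^*\}.
\]
\end{theorem}

In particular, the two models compared numerically in \cite{NNHM} have equilibrium learning rates of the same order for all parameter values.

Let $d$ be the degree, and drop the index $n$. Give the edges independent exponential lengths $\omega_e$ of rate $b/d$, and let $D$ be the resulting shortest-path distance. With independent exponential $\xi_v$ of rate $x$, the chain is realized by
\begin{equation}\label{eq:fpp}
T_n=\min_v\{\xi_v+D(v,n)\}.
\end{equation}
Lemma \ref{lem:basic}(iv) no longer bounds $K_n$ from above. Its replacement is the following estimate, proved in the Appendix. As $a\to0$, it says that the mean square of $T_n-T_j$ over the edges of any regular graph is $O(b^{-2})$.

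\begin{lemma}\label{lem:energy}
On any regular graph, if all agents use the same $r\in(0,1)$, then $\sum_nK_n\le162\,b^{-2}\sum_nw_n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:freq}]
In a symmetric equilibrium $r<1$, so the upper bound follows from Theorem \ref{thm:search}. Write $\lambda=kq_I$, and suppose that $k<c'\min\{N,\ell\}$ with $c'$ small. Then \eqref{eq:qO} holds.

If $r\ge1/2$, then \eqref{eq:C} and Lemma \ref{lem:energy} give $\lambda(a+\lambda)\ge q_Iq_O/1296\ge q_I(a+q_O)/2592$. Hence $\lambda\ge\lambda^*/2592$, a contradiction.

Let $r<1/2$. Now $U_n$ is the average of $U_{nj}$ over the neighbors $j$, and the first two cases in the proof of \eqref{eq:U} apply. Therefore \eqref{eq:y} holds, and
\begin{equation}\label{eq:b}
b\ge y-q_I\ge\sqrt{k\ell}\,(a+\lambda)/16.
\end{equation}
Let $m=\lceil4k\rceil\le N/2$, and let $t_m$ be the least radius of a $D$-ball around a fixed agent $o$ that contains $m$ vertices. We claim that $E[t_m]\le24m/b$.

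If $m\le d/2$, every nonempty set of fewer than $m$ vertices has at least $d/2$ outgoing edges. The ball then gains vertices at rate at least $b/2$, and the claim follows. If $m>d/2$, let $p=\lceil2m/d\rceil\le4m/d$. Either the whole graph lies within $3p$ steps of $o$, or there is a shortest path of $3p$ steps from $o$. In the latter case, the vertices numbered $0,3,\dots,3p-3$ on that path have disjoint neighborhoods. In both cases, $2m$ vertices lie within $3p$ steps of $o$, and each has $E[D(o,v)]\le12m/b$. The sum of their distances is at least $mt_m$, which proves the claim.

The least $\xi_v$ in the ball is exponential with rate $mx\ge2\lambda$, independently of the edge lengths. By \eqref{eq:fpp} and Jensen's inequality,
\[
\frac{\lambda}{a+\lambda}\ge\frac{2\lambda}{a+2\lambda}\,e^{-24am/b}.
\]
As in \eqref{eq:log}, this gives $b\le240k(a+\lambda)$. With \eqref{eq:b}, we obtain $k\ge\ell/3840^2$, a contradiction for small $c'$.
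\end{proof}

\section{Time-Dependent Strategies}
\label{sec:time}

We return to the best-neighbor rule and suppose that changes of the environment are announced. A strategy is now a measurable function $r_n(t)\in[0,1]$ of the time since the last change. The fitness is still $E[e^{-aT_n}]$. An agent may, for example, search first and copy later.

We call a graph an $\varepsilon$-\emph{expander}, $0<\varepsilon\le1$, if every set $A$ of vertices has at least $\varepsilon|A|(N-|A|)/N$ neighbors outside $A$. Arbitrarily large vertex-transitive examples exist with fixed degree and fixed $\varepsilon$ \cite{LPS}.

\begin{theorem}\label{thm:time}
On every vertex-transitive graph, the time-dependent game has a symmetric Nash equilibrium.
\begin{enumerate}
\item[(i)] On the complete graph, every symmetric equilibrium has $\lambda_n\le\lambda^*$.
\item[(ii)] For $d\ge3$ and $\varepsilon\in(0,1]$ there is $C=C(d,\varepsilon)$ with the following property. Let $a\le q_I\le q_O/C$. On a vertex-transitive $\varepsilon$-expander of degree $d$ with $N\ge(q_O/q_I)^C$, every symmetric equilibrium has
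\[
\lambda_n\ge\frac{q_O}{C\log(q_O/q_I)},
\]
and no strategy profile gives any agent a rate above $Cq_O/\log(q_O/q_I)$.
\end{enumerate}
\end{theorem}

On the same expanders, Theorem \ref{thm:main} confines constant strategies to the order $\sqrt{q_Iq_O}$.

\subsection{Equilibrium Conditions}

The set of strategies is convex, and it is compact and metrizable in the weak-$*$ topology. The forward equation is a finite linear system whose coefficients are affine in the strategies. By the Arzel\`a--Ascoli theorem and uniqueness of solutions, its solution depends continuously on the profile, locally uniformly in time. Since $a>0$, $L_n$ is continuous. It is convex in $r_n(\cdot)$ as in Lemma \ref{lem:basic}, so the fixed point theorem gives a symmetric equilibrium.

Fix such an equilibrium. Put $q_O=1$ and $q=q_I$, drop the index $n$, and let $x(t)=q(1-r(t))$ and $y(t)=x(t)+r(t)$. Define
\[
u(t)=P(T>t,\ g(t)=1),\quad
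Q(t)=\int_t^\infty e^{-a(s-t)}S(s)\,ds,\quad
R(t)=\int_t^\infty e^{-\int_t^s(a+y)}\,ds.
\]
Then $L=Q(0)$, and almost everywhere
\[
-S'=xS+ru,\qquad Q'=aQ-S,\qquad R'=(a+y)R-1.
\]
Once $g=1$, the agent learns at rate $y$. Differentiating as in Lemma \ref{lem:basic}(i), a change $\delta r$ in its own strategy therefore changes $L$ by $\int e^{-at}(qQ-uR)\,\delta r\,dt$ to first order. Hence, for almost every $t$,
\begin{equation}\label{eq:foc}
r(t)<1\ \Longrightarrow\ uR\le qQ,\qquad r(t)>0\ \Longrightarrow\ uR\ge qQ.
\end{equation}
The agent never learns at a rate above $y\le1$, and it could switch to pure search from time $t$ on. These two facts give
\begin{equation}\label{eq:RQ}
\frac1{1+a}\le R\le\frac QS\le\frac1{a+q}.
\end{equation}

\subsection{Complete Graph}

We claim that $u\le q(1+a)Q$ at all times. At almost every time where this fails, \eqref{eq:foc} and \eqref{eq:RQ} give $r=1$. Then nobody searches, so on the complete graph $u'=-u$. Also $Q'\ge-Q$ by \eqref{eq:RQ}. Thus $u/Q$ is nonincreasing wherever it exceeds $q(1+a)$. Since $u(0)=0$, the claim follows.

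Because $S\le(1+a)Q$, we now have $-S'=(1-r)qS+ru\le q(1+a)Q$. The function $\mu=Q/S$ therefore satisfies
\[
\mu'\le q(1+a)\mu^2+a\mu-1.
\]
The right side increases with $\mu>0$ and vanishes at $\mu=1/(a+\lambda^*)$. If $\mu(0)$ were smaller than this value, $\mu$ would reach zero in finite time, contrary to \eqref{eq:RQ}. Hence $L\ge1/(a+\lambda^*)$, which proves (i).

\subsection{Expanders}

Here implied constants depend only on $d$ and $\varepsilon$, and $q$ is sufficiently small. Give each agent independent Poisson processes of successful searches and of copy attempts. Agent $n$ is informed at time $t$ if and only if, before $t$, a successful search is followed by successive copy attempts along a self-avoiding path ending at $n$.

For any profile, counting such paths gives
$P(T_n\le t)\le\sum_{k\ge0}qd^kt^{k+1}/(k+1)!\le qe^{dt}/d$.
Thus $S_n(t)\ge1/2$ for $t\le d^{-1}\log(1/q)$. Since $a\le q$, $L_n$ is at least of order $\log(1/q)$. This proves the last assertion of (ii).

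\paragraph{Growth of the Informed Set}
Let $F=1-S$. Whenever $r>0$, \eqref{eq:foc} and \eqref{eq:RQ} give $dF\ge u\ge qS$. Hence $r=0$ until $F$ reaches $q/2d$, which happens at a time $t_0\le1$. Let $t_1$ be the first time at which $S=q$. It is finite, since a positive limit of $S$ would imply $Q/S\to1/a$, contrary to \eqref{eq:RQ}.

Let $X(t)$ be the informed fraction and $\rho(t)=\int_0^tr$. By transitivity and expansion,
\[
u\ge\varepsilon E[X(1-X)]=\varepsilon(FS-\operatorname{Var}X).
\]
If we allow only paths of at most $k$ steps, $\sigma_n(t)$ changes with probability at most $(d\rho)^k/k!$. The truncated variables are independent at distances above $2k$. Hence
\[
\operatorname{Var}X\le d^{2k+1}/N+2(d\rho)^k/k!.
\]
Put $\rho_0=(8/\varepsilon)\log(1/q)$ and $k=\lceil e^2d\rho_0\rceil$. For $N\ge q^{-C}$ with $C$ large, we obtain $\operatorname{Var}X\le q^2$ as long as $\rho\le\rho_0$.

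On $[t_0,t_1]$ we have $FS\ge q/4d\ge2q^2$. So, as long as $\rho\le\rho_0$, the function $Z=\log(F/S)$ satisfies
\begin{equation}\label{eq:Z}
u\ge\varepsilon FS/2,\qquad Z'=\frac{xS+ru}{FS}\ge\frac{\varepsilon y}2.
\end{equation}
The total increase of $Z$ on $[t_0,t_1]$ is at most $3\log(1/q)$, and $y\ge r$. Therefore $\rho$ cannot reach $\rho_0$ on this interval, and \eqref{eq:Z} holds throughout it.

\paragraph{Duration of Search}
Let $\theta=t_1+1$. By \eqref{eq:RQ}, $Q(t_1)\le1$, so $Q\le\theta$ on $[0,t_1]$. Since $y\ge q$, \eqref{eq:Z} gives the rough bound $\theta=O(q^{-1}\log(1/q))$. In particular, $q\sqrt\theta\le1/2$. Let $t_2\le t_3$ be the times at which $F$ reaches $q\sqrt\theta$ and $\min\{q\theta,1/2\}$. On $[t_0,t_2]$ we have $F'=xS+ru\ge\varepsilon q/8d$, so $t_2=O(\sqrt\theta)$.

Suppose that on an interval $[t',t'']\subset[t_0,t_1]$ we have $R\le B$ almost everywhere on $\{r<1\}$, where $B\ge1$. Since $y=1$ on $\{r=1\}$, we then have $1\le y+B/R$. Moreover, $1/R=a+y-(\log R)'$, $a\le y$ and $R\ge1/2$. Integrating and using \eqref{eq:Z}, we find
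\begin{equation}\label{eq:len}
t''-t'\le\frac{6B}\varepsilon\{Z(t'')-Z(t')\}+B\log\bigl(2R(t')\bigr).
\end{equation}

On $\{r<1\}$, \eqref{eq:foc} and \eqref{eq:Z} give $R\le2qQ/(\varepsilon FS)$. This is at most $4q\theta/(\varepsilon F)$ if $F\le1/2$. By \eqref{eq:RQ}, it is at most $4/\varepsilon$ if $F\ge1/2$.

On $[t_2,t_3]$ we may thus take $B=4\sqrt\theta/\varepsilon$. There $Z$ increases by at most $\log(2\sqrt\theta)$, and $R(t_2)\le2\theta$. On $[t_3,t_1]$ we may take $B=4/\varepsilon$. There $Z$ increases by at most $3\log(1/q)$, and $R(t_3)\le1/q$. Adding the lengths given by \eqref{eq:len}, we obtain
\[
\theta=O\bigl(\sqrt\theta\,\log(4\theta)+\log(1/q)\bigr).
\]
Hence $L\le\theta=O(\log(1/q))$. Since $\lambda=1/L-a$ and $a\le q$, this proves (ii).

\section{Concluding Remarks}
\label{sec:end}

We have obtained a quantitative answer to Rogers' question in the rMAB game. In a slow environment, selfish agents with constant strategies recover the square root of the factor $q_O/q_I$ by which copying is easier than searching. Under the best-neighbor rule, the shape of the network changes this only by a constant factor, unless the population is exponentially large. Time-dependent strategies do not lift the bound on the complete graph. On a sparse expander they make the symmetric equilibria optimal up to a constant factor.

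Three issues remain open. First, Theorem \ref{thm:main} applies to whichever equilibrium is reached, but we have not shown that the learning dynamics of \cite{NNHM} converge on a general graph. Second, Theorems \ref{thm:freq} and \ref{thm:time} concern symmetric equilibria only. Third, it would be interesting to find the time-dependent equilibrium rate on finite-dimensional lattices, where information spreads more slowly than on expanders.

\section*{Appendix\quad Two Percolation Estimates}

\paragraph{Proof of Lemma \ref{lem:tail}}
The argument is an exponential version of the martingale method for increasing set-valued chains in \cite{AldousConc}. Let $A_t=\{v\in W:D_v\le t\}$. This is a Markov chain started from the empty set. It first adds $n$ at rate $1$, and afterwards adds each vertex of $W$ adjacent to $A_t$ at rate $1$. The variable $D_j$ is the time at which $j$ is added.

Let $f(A)>0$ be the expectation of $e^{-aD_j}$ when the chain starts from $A$. By coupling, $f$ does not decrease along transitions. For $j\notin A$, the ratios $z_v=f(A\cup\{v\})/f(A)$ over the possible transitions thus satisfy
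\[
z_v\ge1,\qquad\sum_v(z_v-1)=a.
\]
Each $z_v$ therefore lies in $[1,1+a]$. Since $\gamma\ge1$ and $(1+a)^\gamma=1+\beta$, convexity gives $z_v^\gamma-1\le(z_v-1)\beta/a$. Hence $\sum_v(z_v^\gamma-1)\le\beta$, and $e^{-\beta t}f(A_t)^\gamma$ is a supermartingale up to time $D_j$. Optional stopping gives $E[e^{-\beta D_j}]\le f(\emptyset)^\gamma$. \qed

\paragraph{Proof of Lemma \ref{lem:energy}}
We rescale time so that $b=1$, and use \eqref{eq:fpp}. By the definition of $K_n$,
\begin{equation}\label{eq:K}
\sum_nK_n=\int_0^\infty\sum_{(j,n)}\frac ud\,E\bigl[e^{-a(T_j+u)};\ T_n>T_j+u\bigr]\,du,
\end{equation}
where the sum runs over ordered pairs of neighbors.

Fix $u>0$. For $e=\{j,n\}$, let $T^e$ denote the learning times when $e$ is deleted. Let $H$ be the event $T_n^e>T_j^e+u$, which is independent of $\omega_e$. On $H$ we have $T_j=T_j^e$. The event $T_n>T_j+u$ implies both $H$ and $\omega_e>u$.

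Call $(j,n)$ a \emph{bridge} if $H$ holds and $u/3\le\omega_e\le2u/3$. For a bridge, $T_n=T_j+\omega_e$. Since
\[
\frac ud\,P(\omega_e>u)\le3e^{-u/3d}\,P(u/3\le\omega_e\le2u/3),
\]
the integrand in \eqref{eq:K} is at most $3e^{-u/3d}E[Y]$, where
\[
Y=\sum_{(j,n)\text{ bridge}}e^{-a(T_j+u)}.
\]

We claim that distinct bridges $(j,n)$ and $(j',n')$ satisfy $D(n,n')\ge u/3$. They use different edges, because $H$ cannot hold in both directions. Assume $T_{n'}\le T_n$. An optimal route to $j'$ visits only vertices that learn strictly before $n$, so it avoids $e=\{j,n\}$. Hence $T_{n'}^e=T_{n'}$. If $D(n,n')<u/3$, the shortest path from $n'$ to $n$ also avoids $e$. Then
\[
T_n^e<T_{n'}+u/3\le T_n+u/3\le T_j^e+u,
\]
which contradicts $H$. This proves the claim.

The balls $B_n=\{v:D(n,v)<u/6\}$ belonging to distinct bridges are therefore disjoint. Every $v$ in the ball of a bridge $(j,n)$ has $T_v\le T_j+u$. Separating large and small balls, we obtain for any $V>0$
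\[
Y\le\frac1V\sum_ve^{-aT_v}+\sum_ne^{-aT_n}\mathbf 1\{|B_n|<V\}.
\]
The factor $e^{-aT_n}$ is nonincreasing in the variables $\omega,\xi$, and the indicator is nondecreasing. By Harris's inequality, their product has mean at most $w_nP(|B_n|<V)$.

A set of $i\le d/2$ vertices has at least $id/2$ outgoing edges. Until its size exceeds $d/2$, a ball thus grows at least as fast as a Yule process of rate $1/2$. The size of that process at time $t$ is geometric with parameter $e^{-t/2}$. Hence $P(|B_n|<V)\le Ve^{-u/12}$ for $V\le d/2$. Taking $V=\min\{e^{u/24},d/2\}$ gives
\[
E[Y]\le\Bigl(2e^{-u/24}+\frac2d\Bigr)\sum_nw_n.
\]
Substitution in \eqref{eq:K} yields $\sum_nK_n\le3(48+6)\sum_nw_n=162\sum_nw_n$. \qed

\begin{thebibliography}{99}
\bibitem{Rogers} A. R. Rogers, Does biology constrain culture?, Am. Anthropol. 90 (1988) 819--831.
\bibitem{Boyd} R. Boyd, P. J. Richerson, Why does culture increase human adaptability?, Ethol. Sociobiol. 16 (1995) 125--143.
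\bibitem{Enquist} M. Enquist, K. Eriksson, S. Ghirlanda, Critical social learning: a solution to Rogers's paradox of nonadaptive culture, Am. Anthropol. 109 (2007) 727--734.
\bibitem{RFL} L. Rendell, L. Fogarty, K. N. Laland, Rogers' paradox recast and resolved: population structure and the evolution of social learning strategies, Evolution 64 (2010) 534--548.
\bibitem{Lazer} D. Lazer, A. Friedman, The network structure of exploration and exploitation, Adm. Sci. Q. 52 (2007) 667--694.
\bibitem{Derex} M. Derex, R. Boyd, Partial connectivity increases cultural accumulation within groups, Proc. Natl. Acad. Sci. USA 113 (2016) 2982--2987.
\bibitem{Barkoczi} D. Barkoczi, M. Galesic, Social learning strategies modify the effect of network structure on group performance, Nat. Commun. 7 (2016) 13109.
\bibitem{Rendell} L. Rendell et al., Why copy others? Insights from the social learning strategies tournament, Science 328 (2010) 208--213.
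\bibitem{NHM} K. Nakayama, M. Hisakado, S. Mori, Nash equilibrium of social-learning agents in a restless multiarmed bandit game, Sci. Rep. 7 (2017) 1937.
\bibitem{NNHM} K. Nakayama, R. Nakamura, M. Hisakado, S. Mori, Optimal learning dynamics of multi agents in restless multiarmed bandit game, arXiv:2001.06244.
\bibitem{BK} Y. Bramoull\'e, R. Kranton, Public goods in networks, J. Econ. Theory 135 (2007) 478--494.
\bibitem{BM} S. Board, M. Meyer-ter-Vehn, Experimentation in networks, Am. Econ. Rev. 114 (2024) 2940--2980.
\bibitem{HST} W. Huang, P. Strack, O. Tamuz, Learning in repeated interactions on networks, Econometrica 92 (2024) 1--27.
\bibitem{AldousGame} D. J. Aldous, When knowing early matters: gossip, percolation and Nash equilibria, arXiv:1005.4846.
\bibitem{MM} T. J. Maranzatto, M. Michelen, Age of gossip from connective properties via first passage percolation, arXiv:2409.12710.
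\bibitem{BP} R. E. Barlow, F. Proschan, Statistical Theory of Reliability and Life Testing, Holt, Rinehart and Winston, 1975.
\bibitem{AldousConc} D. J. Aldous, Weak concentration for first passage percolation times on graphs and general increasing set-valued processes, arXiv:1604.06418.
\bibitem{Glicksberg} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Am. Math. Soc. 3 (1952) 170--174.
\bibitem{Harris} T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13--20.
\bibitem{LPS} A. Lubotzky, R. Phillips, P. Sarnak, Ramanujan graphs, Combinatorica 8 (1988) 261--277.
\end{thebibliography}

\end{document}
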